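\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\LARGE Counting Factors without Moments or Ellipticity:\\ the Fisher Information Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

How weak can a factor be and still be counted when the data are heavy-tailed? We study panels of $N$ series and $T$ dates with an arbitrary common volatility, in which each series has its own unknown error density. The densities are bounded, uniformly tight and positive near their median zero, but need no moments and no symmetry. Relative to the volatility, the common component is tight over time, and its large values reach a fixed fraction of the series. Otherwise the factors may follow any path, and strong and weak factors may coexist. For errors that are weakly dependent across series and time, we give an estimator that is consistent once the $r$-th singular value of the standardized, lightly trimmed common component exceeds a constant multiple of $\sqrt N+\sqrt T$, provided $T\to\infty$ and $\ln T=o(N)$. For independent errors from a compact family with finite Fisher information, and $N\asymp T$, we find the exact threshold. Once the mean and one skewness direction are removed, it is the Gaussian threshold with each error variance replaced by the reciprocal of the Fisher information. The estimator attains it without knowing the densities. For smooth densities, no estimator is uniformly consistent below it, even one that knows them.

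\section{Introduction}

The standard estimators of the number of factors \cite{BN,On,AH} read it from the sample covariance matrix, and their theory uses at least four moments. Yu, He and Zhang \cite{YHZ} replaced that matrix by the multivariate Kendall's tau matrix and obtained consistency without moments; see also \cite{HKYZ}. Their factors are pervasive, and factors and errors are jointly elliptical and independent over time. They remarked that fourth moments appear unavoidable once ellipticity is dropped. They left open skewed errors, factors independent of the errors, and serial dependence.

Ellipticity is a real restriction. It forces all series to have the same distribution up to location and scale, whereas the macroeconomic series in \cite{YHZ} have very different sample kurtoses. Several later methods avoid it. Quantile factor models \cite{CDG,Liu} need no error moments and treat bounded pervasive factors. Cen, Yan and Cho \cite{CYC} count pervasive factors by sample splitting. Qiu, Li and Yao \cite{QLY} and Jha \cite{Jha} use marginal ranks. As far as we know, none of these works determines how weak a factor can be before counting becomes impossible.

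For Gaussian errors the answer is the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP,BGN}. The work closest to ours shows that, for non-Gaussian noise, applying the score function to every entry moves this transition to a level set by the Fisher information. This was predicted by Lesieur, Krzakala and Zdeborov\'a \cite{LKZ}, proved for Wigner matrices by Perry et al.\ \cite{PWBM}, and studied for rectangular matrices in \cite{JCL}. Montanari, Ruan and Yan \cite{MRY} showed that the score can be estimated from the data. These results concern identically distributed noise and signals with vanishing entries, so they exclude pervasive factors. The exclusion matters for counting, because a nonlinear function of a low-rank matrix with entries of order one is generally not of low rank.

In this paper we determine the threshold in the presence of pervasive factors, unknown volatility and unknown series-specific error laws. There are three results, under the assumptions of Section 2. First, neither moments nor ellipticity are needed for consistency (Theorem \ref{th1}). The errors may be skewed and weakly dependent in both directions. The required signal is of order $\sqrt N+\sqrt T$, compared with $\sqrt{NT}$ for a pervasive factor. Second, for independent errors and $N\asymp T$, the estimator reaches the Fisher information threshold (Theorem \ref{th2}). Third, for smooth densities this threshold cannot be improved (Theorem \ref{th3}). For instance, independent standard Cauchy errors give exactly the same threshold as $\mathcal N(0,2)$ errors.

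We write $m=\min\{N,T\}$, $d=\sqrt N+\sqrt T$ and $\eta=m^{-1/2}\ln m$. All limits are taken with $T\to\infty$ and $\ln T=o(N)$, and ``with high probability'' means with probability tending to one. For a matrix $A$, $s_j(A)$ is its $j$-th largest singular value, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ are its spectral, Frobenius and nuclear norms. The Euclidean norm is $|\cdot|$, the entrywise product is $\circ$, and $\one$ is a vector of ones. The constants $c,C$ may change from line to line.

Section 2 gives the model, Section 3 the estimator and the theorems, and Section 4 some examples. Section 5 concludes. The proofs are in the Appendix.

\section{Preliminaries}

\subsection{Fisher Information and Weak Dependence}

\begin{definition}[Information and Skewness]
For a density $p$ with $\sqrt p\in H^1(\mathbb R)$ and $\int x^2p'^2/p<\infty$, put
\[
I(p)=\int \frac{p'^2}{p},\qquad b(p)=I(p)^{-1/2}\int x\,\frac{p'^2}{p}.
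\]
\end{definition}
The number $b(p)$ measures how far a change of scale resembles a change of location. It vanishes when $p$ is symmetric.

Without variances, weak dependence cannot be expressed through a covariance matrix. We use the following substitute.

\begin{definition}[$\kappa$-Dependence]
An array $(\ve_{it})$ is $\kappa$-dependent, for $\kappa\ge1$, if for all nonnegative measurable functions $\phi_{it}$,
\[
\E\prod_{i,t}\phi_{it}(\ve_{it})\le\prod_{i,t}\{\E\phi_{it}(\ve_{it})^\kappa\}^{1/\kappa}.
\]
\end{definition}
Independent arrays have $\kappa=1$. An array whose dependency graph has maximal degree below $\kappa$ is $\kappa$-dependent, by colouring the graph and applying H\"older's inequality. This covers finite moving averages, over series and time, of arbitrary independent innovations. Any entrywise transformation of a Gaussian array whose $NT\times NT$ correlation matrix has norm at most $\kappa$ is also $\kappa$-dependent \cite[Theorem 1]{CDP}.

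\subsection{Factor Model}

We observe
\begin{equation}\label{model}
y_{it}=\lambda_i^\top f_t+\tau_t\ve_{it}=\tau_t(M_{it}+\ve_{it}),\qquad i\le N,\ t\le T.
\end{equation}
The standardized common component $M=(\lambda_i^\top f_t/\tau_t)$ has rank $r\le k_{\max}$, where $k_{\max}$ is fixed. An intercept counts as a factor. We treat $M$ as deterministic; a random $M$ independent of the errors is handled by conditioning. The volatilities $\tau_t>0$ are unknown and unrestricted, and may even depend on the errors. Fix a constant $C_0\ge2$ and a function $\beta(K)$ that decreases to zero as $K\to\infty$.

\begin{asmp}\label{a1}
The error $\ve_{it}$ has a density $p_i$ with median zero, $p_i\le C_0$, and $p_i\ge 1/C_0$ on $[-1/C_0,1/C_0]$. Moreover $\Pr(|\ve_{it}|>K)\le\beta(K)$ for all $K$.
\end{asmp}
The function $\beta$ may decay arbitrarily slowly. A common constant can be moved between $\tau_t$ and $\ve_{it}$, and we fix it by
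\begin{equation}\label{norm}
N^{-1}\sum_i\E\chi(\ve_{it})=1/2,\qquad \chi(x)=x^2/(1+x^2).
\end{equation}
This rescaling affects only the constants in the assumptions.

\begin{asmp}\label{a2}
The errors are $\kappa$-dependent for a fixed $\kappa$.
\end{asmp}

\begin{asmp}\label{a3}
Let $\mu_t=\max_i|M_{it}|$ and $\cT(K)=\{t:\mu_t\le K\}$. Whenever $\mu_t>C_0$, at least $N/C_0$ series satisfy $|M_{it}|\ge\mu_t/C_0$. For each $K$, we have $|\cT(K)|\ge\{1-\beta(K)\}T$ for all large $m$.
\end{asmp}
If the loadings are bounded and $N^{-1}\sum_i\lambda_i\lambda_i^\top$ is uniformly positive definite, the first condition holds for every factor path. A weak factor then corresponds to a small coordinate of $f_t$. One may add any bounded low-rank component, for example one with sparse loadings. The second condition asks only for tightness of $f_t/\tau_t$ over time.

\begin{asmp}\label{a4}
The errors are independent and $1/C_0\le N/T\le C_0$. The functions $\sqrt{p_i}$ lie in a fixed compact subset of $H^1(\mathbb R)$, and $\int x^2p_i'^2/p_i\le C_0$.
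\end{asmp}
This assumption is used only for the exact threshold. Under it, write $I_i=I(p_i)$, $b=(b(p_i))_{i\le N}$ and $S=\diag(\sqrt{I_i})M$.

We measure strength after discarding the extreme dates and a vanishing fraction of the panel. For a set $\cR$ of series and a set $\cD$ of dates, let $s_j^*(A;\cR,\cD)$ be the singular values of the form $x^\top Ay$, restricted to $x\perp b$ supported on $\cR$ and $y\perp\one$ supported on $\cD$.

\begin{definition}[Factor Strength]\label{strength}
Fix $K_0$. A pair $(\cR,\cD)$ is admissible if $\cR$ omits at most $3\eta N$ series, and $\cD\subset\cT(K_0)$ omits at most $3\eta T$ dates of $\cT(K_0)$. With minima over admissible pairs, put
\[
\mathfrak s=\min s_r(M_{\cR\cD}),\qquad \omega=\min \frac{s_r^*(S;\cR,\cD)^2}{\sqrt{NT}}.
\]
Both are $+\infty$ when $r=0$.
\end{definition}
Both quantities increase with $K_0$. The two orthogonality constraints are a form of double demeaning. For symmetric errors the first is vacuous, and the second only centres the factors.

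\section{Methodology and Theoretical Properties}

The idea is to apply the estimated scores to residuals and then add the fitted common component back. The fit is accurate only to order $d$, which is the size of the factors we want to detect. Its error nevertheless cancels between the two terms, as in a one-step estimator \cite{Bi}.

A \emph{dictionary} consists of a vector $g=(g_1,\dots,g_D)^\top$ of smooth compactly supported functions and a number $\varrho>0$. For each series let
\[
V_i={\rm Cov}\{g(\ve_{it})\},\qquad \alpha_i=\E g'(\ve_{it}),\qquad \gamma_i=\E\{\ve_{it}g'(\ve_{it})\},
\]
and define
\begin{equation}\label{abc}
a_i^2=\alpha_i^\top(V_i+\varrho\Id)^{-1}\alpha_i,\qquad c_i=a_i^{-1}(V_i+\varrho\Id)^{-1}\alpha_i,\qquad \tilde b_i=c_i^\top\gamma_i,
\end{equation}
with $c_i=0$ if $a_i=0$. Then $|c_i|\le\varrho^{-1/2}$. The function $\psi_i=c_i^\top\{g-\E g(\ve_{it})\}$ satisfies $\E\psi_i=0$, $\E\psi_i^2\le1$ and $\E\psi_i'=a_i$. It approximates the normalized score in the manner of Cox \cite{Cox}.

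\vspace{1em}
\noindent\textbf{Estimator: Score-Corrected Singular Values (SCSV)}
\vspace{0.5em}

The tuning parameters are a dictionary and positive constants $C_1,K,R_1,R_2,z$.
\begin{enumerate}
\item \emph{Fit.} Let $q_t$ be the $\lceil N/(4C_0)\rceil$-th largest of $|y_{1t}|,\dots,|y_{Nt}|$. Let $\hat L$ minimize
\[
\sum_{i,t}|y_{it}/q_t-L_{it}|+C_1d\|L\|_*\quad\text{subject to}\quad \max_{i,t}|L_{it}|\le4C_0^2.
\]
\item \emph{Volatility.} Put $e_{it}=y_{it}/q_t-\hat L_{it}$. Let $v_t>0$ solve $N^{-1}\sum_i\chi(e_{it}/v_t)=1/2$, with $v_t=0$ if there is no solution. Keep the dates $\hat\cD=\{t:v_t\ge1/K\}$, and put $\hat\ve_{it}=e_{it}/v_t$ on them.
\item \emph{Score correction.} Compute $\hat a_i,\hat c_i,\hat b_i$ from (\ref{abc}), using the empirical distribution of $(\hat\ve_{it})_{t\in\hat\cD}$. With $\bar g_i$ the corresponding mean of $g$, set
\[
Z_{it}=\hat a_i\hat L_{it}/v_t+\hat c_i^\top\{g(\hat\ve_{it})-\bar g_i\}.
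\]
\item \emph{Trimming.} Let $\sigma_j(\cR,\cD)$ be the singular values of $Z_{\cR\cD}$ with respect to the squared norms
\begin{equation}\label{norms}
|x|^2+R_1(\hat b^\top x)^2/N,\qquad |y|^2+R_2(\one^\top y)^2/T.
\end{equation}
For each $j\le k_{\max}$, start from all series and the dates $\hat\cD$, and repeat the following $\lceil\eta(N+T)\rceil$ times. Compute the matrices $X,Y$ of the current leading $j$ left and right singular vectors. With probability $N/(N+T)$ delete one series, sampled in proportion to the squared row lengths of $X$. Otherwise delete one date, sampled likewise from $Y$. Let $\hat\sigma_j$ be the final value of $\sigma_j$, or zero if too few series or dates remain.
\item \emph{Count.} Put $\hat r_{SCSV}=\#\{j\le k_{\max}:\hat\sigma_j>zd\}$.
\end{enumerate}

The main computations are one convex program and polynomially many singular value decompositions. The program in the first step comes from robust principal component analysis \cite{CLMW,EvG}, and the fourth step adapts the spectral filters of \cite{DKK,AJK}. The estimator is unchanged when any date is multiplied by a positive number. This is why nothing is assumed about $\tau_t$.

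The next lemma shows that, on almost all of the retained panel, $Z$ is a factor model with bounded errors.

\begin{lemma}\label{lin}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\beta(K_0)\le1/4$, and let the $a_i$ be bounded away from zero. Take $C_1$ and $K$ large enough in terms of $C_0,\beta,\kappa,K_0$. With high probability there are a set $\cR_0$ omitting $o(\eta N)$ series and a set $\cD_0\subset\hat\cD$ omitting $o(\eta T)$ dates of $\hat\cD\cup\cT(K_0)$ such that, on $\cR_0\times\cD_0$,
\begin{equation}\label{expansion}
Z=\diag(\hat a_i)\,M\,\diag(1+\delta_t)+\Psi+\hat b\delta^\top+h\one^\top+\Delta,\qquad \Psi_{it}=\psi_i(\ve_{it}).
\end{equation}
Here $\|\Delta\|=o(d)$, $|\delta|\le C_2d/\sqrt N$ and $|h|\le C_3d/\sqrt T$. The numbers $\delta_t$, $\hat a_i-a_i$ and $\hat b_i-\tilde b_i$ are uniformly $o(1)$. The constant $C_2$ does not depend on the dictionary.
\end{lemma}

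The two rank-one terms come from estimating the volatility and centring the scores. The norms (\ref{norms}) suppress them, and trimming deals with the unknown exceptional series and dates.

In the theorems, the tuning parameters and $C_*$ depend only on $k_{\max}$, $K_0$, the margin $\epsilon$, and the constants, function $\beta$ and compact set in the assumptions. They do not depend on the individual densities, factors, loadings or volatilities.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold. There are tuning parameters and a constant $C_*$ such that $\Pr(\hat r_{SCSV}\le r)\to1$, and
\[
\Pr(\hat r_{SCSV}=r)\to1\quad\text{whenever}\quad \mathfrak s\ge C_*(\sqrt N+\sqrt T).
\]
\end{theorem}

The next two theorems form the main result.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a4} hold. For every $\epsilon>0$ there are tuning parameters such that $\Pr(\hat r_{SCSV}\le r)\to1$, and
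\[
\Pr(\hat r_{SCSV}=r)\to1\quad\text{whenever}\quad \omega\ge1+\epsilon.
\]
\end{theorem}

\begin{theorem}\label{th3}
Consider any sequence of models with $r\ge0$ factors, deterministic volatilities and $\omega\ge1$ that satisfies Assumptions \ref{a1}--\ref{a4} and
\begin{equation}\label{smooth}
\sup_{|u|\le1/C_0}\int \frac{p_i''(x+u)^2}{p_i(x)}\,dx\le C_0,
\end{equation}
with positive, twice continuously differentiable $p_i$. Let $w<1$, and let $\hat r$ be any estimator with $\Pr(\hat r=r)\to1$. It may use the densities, the volatilities and $M$. Then there is a sequence of models with $r+1$ factors and the same densities and volatilities in which still $\Pr(\hat r=r)\to1$. After enlarging $C_0$, $\beta$ and $K_0$, these models satisfy the assumptions and $\liminf\omega\ge w$.
\end{theorem}

For stationary factors and symmetric errors the threshold takes a familiar form.

\begin{corollary}\label{cor}
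Let Assumptions \ref{a1} and \ref{a4} hold with symmetric densities. Let the loadings be bounded, with $N^{-1}\sum_i\lambda_i\lambda_i^\top$ uniformly positive definite. Suppose $f_t/\tau_t=B_N\xi_t$, where $\|B_N\|\le1$ and $(\xi_t)$ is a fixed stationary ergodic sequence with covariance $\Id_r$, independent of the errors. For every $\epsilon>0$, SCSV with suitable tuning is consistent if
\begin{equation}\label{simple}
\lambda_{\min}\Big\{B_N^\top\Big(\sum_{i=1}^N I_i\lambda_i\lambda_i^\top\Big)B_N\Big\}\ge(1+\epsilon)\sqrt{N/T}.
\end{equation}
\end{corollary}

\begin{remark}
Theorem \ref{th1} shows that the choice between moments and ellipticity discussed in \cite{YHZ} is not forced. Theorems \ref{th2} and \ref{th3} identify what does govern the problem. The threshold is the same whether the densities, the volatilities and the stronger factors are known or unknown.
\end{remark}

\section{Examples}

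\textbf{Elliptical factor models.} Take the model of \cite{YHZ} with centre zero, bounded loadings, and an idiosyncratic scatter matrix $\Sigma_u$ with bounded norm and diagonal bounded away from zero. It can be written as $y_t=\tau_t(\Lambda\xi_t+\ve_t)$, with independent $\xi_t\sim\mathcal N(0,\Id_r)$ and $\ve_t\sim\mathcal N(0,\Sigma_u)$. Assumptions \ref{a1}--\ref{a3} hold and $\mathfrak s\asymp\sqrt{NT}$, so Theorem \ref{th1} applies for every radial distribution.

\vspace{0.5em}
\noindent\textbf{Skewed and dependent data.} With the same loadings, the conclusion is unchanged if $f_t/\tau_t$ is any stationary ergodic sequence that is independent of the errors and not supported on a hyperplane. This includes the design in \cite{YHZ} where factors and errors are independent multivariate $t$ vectors. The errors may also be replaced by any $\kappa$-dependent array satisfying Assumption \ref{a1}, skewed or not.

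\vspace{0.5em}
\noindent\textbf{Different tails in different series.} For Student errors with $\nu_i$ degrees of freedom and unit scale, $I_i=(\nu_i+1)/(\nu_i+3)$. If the errors are independent and the $\nu_i$ lie in a compact subset of $(0,\infty)$, all the conditions on the errors hold, including (\ref{smooth}). In (\ref{simple}), a $t_3$ series counts as a Gaussian series of variance $3/2$, although its variance is $3$. A Cauchy series counts as one of variance $2$.

\section{Conclusions}

Under weak dependence and the regularity conditions above, the number of factors can be estimated without moments or a shape constraint. For independent smooth errors and $N\asymp T$, the boundary between possible and impossible is $\omega=1$.

The boundary is sharp in the worst case over the weakest factor, and special structure such as sparsity may permit detection below it. For dependent errors and for very unbalanced panels we have only the sufficient condition of Theorem \ref{th1}. The tuning depends on the constants in the assumptions, and we have not studied finite-sample performance. A data-driven tuning rule and the exact threshold under dependence remain open.

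\clearpage
\begin{center}APPENDIX\end{center}
\appendix
\section{Proof of Main Results}

We use three published results.
\begin{description}
\item[(F1)] \emph{Talagrand's comparison inequality} \cite[Section 8.6]{Ve}. Let $(X_A)$ be indexed by a subset $\mathcal A\ni0$ of Euclidean space, with $X_0=0$ and increments of sub-Gaussian norm at most $L|A-A'|$. With $G$ standard Gaussian,
\[
\sup_{\mathcal A}|X_A|\le CL\Big(\E\sup_{\mathcal A}\langle G,A\rangle+u\sup_{\mathcal A}|A|\Big)
\]
with probability at least $1-2e^{-u^2}$.
\item[(F2)] \emph{Convex concentration} \cite{Ta}. A convex $L$-Lipschitz function of independent variables bounded by $B$ deviates from its median by more than $u$ with probability at most $4\exp\{-cu^2/(LB)^2\}$.
\item[(F3)] \emph{The isotropic Marchenko--Pastur law} \cite{BEK,KY}. Let $W$ be $N'\times T'$, with $N'\asymp T'$ and independent, uniformly bounded entries of mean zero and variance one. Then $\|W\|\le\{1+o_p(1)\}(\sqrt{N'}+\sqrt{T'})$. For $1+c\le s^2/\sqrt{N'T'}\le C$, put
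\[
A_1=1+T'/s^2,\quad A_2=1+N'/s^2,\quad \ell(N',T')=s\sqrt{A_1A_2},\quad \mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.
\]
Then $\mathcal G=\{\Id-\mathcal W/\ell(N',T')\}^{-1}$ has bounded norm with high probability. For deterministic unit vectors $x,y$, we have $x^\top\{\mathcal G-\diag(A_1\Id_{N'},A_2\Id_{T'})\}y\to0$ in probability.
\end{description}

\begin{lemma}\label{hoeff}
Let Assumption \ref{a2} hold. If $|\phi_{it}|\le B_{it}$, then $\sum_{i,t}\{\phi_{it}(\ve_{it})-\E\phi_{it}(\ve_{it})\}$ has sub-Gaussian norm at most $C(\kappa\sum B_{it}^2)^{1/2}$. If $|\phi_{it}|\le B$, the matrix of these centred variables has spectral norm at most $CB\sqrt\kappa\,d$ with high probability.
\end{lemma}
\noindent Proof. Apply the definition of $\kappa$-dependence to $\exp\{u(\phi_{it}-\E\phi_{it})\}$ and use Hoeffding's lemma. For the second claim, apply the first to the bilinear form of the matrix, and take a union bound over $1/4$-nets of the two unit spheres. \qed

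\subsection*{Proof of Lemma \ref{lin}}

By scale invariance we may take $\tau_t=1$. The proof has four steps: we bound the error of the fit, of the volatilities and of the empirical moments, and then expand $Z$. All statements hold with high probability. Put
\[
L^*=M\diag(1/q_t),\qquad \Theta=L^*-\hat L,\qquad \Phi=\Theta\diag(q_t),
\]
so that $q_te_{it}=\ve_{it}+\Phi_{it}$.

\vspace{0.5em}
\noindent\textbf{Step 1: $\|\Theta\|_*\le Cd$.}
If $\mu_t\le C_0$, the bound on the densities gives $\Pr\{|y_{it}|\ge1/(4C_0)\}\ge1/2$ for every $i$. If $\mu_t>C_0$, the zero medians give $\Pr(|y_{it}|\ge\mu_t/C_0)\ge1/2$ for at least $N/C_0$ series. Also $\Pr(|\ve_{it}|>C)\le1/(8C_0)$ for large $C$. By Lemma \ref{hoeff} and $\ln T=o(N)$, simultaneously for all $t$,
\begin{equation}\label{q}
\max\{\mu_t,C_0\}/(4C_0^2)\le q_t\le\mu_t+C.
\end{equation}
Thus $L^*$ is feasible, and $q_tw_t\asymp1$ for the deterministic weights $w_t=1/(1+\mu_t)$.

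For a deterministic matrix $A$ let $F_t(A)=\sum_i(|w_t\ve_{it}+A_{it}|-|w_t\ve_{it}|)$ and $\bar F_t(A)=\E F_t(A)$. For $x>0$, since the median is zero and $w_t\le1$,
\[
\E(|w_t\ve_{it}+x|-|w_t\ve_{it}|)=2\int_0^x\Pr(-u\le w_t\ve_{it}<0)\,du\ge\frac2{C_0}\int_0^x\min\{u,1/C_0\}\,du.
\]
The case $x<0$ is the same. Hence $\bar F_t(A)\ge c\sum_iA_{it}^2$ when the entries of $A$ are bounded by a constant.

For fixed signs, $\sum_t\pm\{F_t(A)-\bar F_t(A)\}$ has increments of sub-Gaussian norm at most $C\|A-A'\|_F$, by Lemma \ref{hoeff}. On the nuclear ball of radius $\rho$, the two suprema in (F1) are at most $\rho d$ and $\rho$. Take $u=2d$, and a union bound over the $2^T$ sign patterns and the radii $\rho=2^ld$ with $0\le l\le C\ln(NT)$. This gives
\[
\sum_t|F_t(A)-\bar F_t(A)|\le Cd(\|A\|_*+d)
\]
for all $A$ with entries bounded by a given constant.

Take $A=\Theta\diag(q_tw_t)$. Its entries are bounded, and its norms are comparable to those of $\Theta$. The absolute loss at $\hat L$ minus that at $L^*$ equals $\sum_t(q_tw_t)^{-1}F_t(A)$. By optimality of $\hat L$, for a constant $C'$,
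\[
c\|\Theta\|_F^2-C'd(\|\Theta\|_*+d)\le C_1d(\|L^*\|_*-\|\hat L\|_*).
\]
Let $\Theta_2$ be the part of $\Theta$ orthogonal to both the row and column spaces of $L^*$, and let $\Theta_1=\Theta-\Theta_2$. Then $\|\Theta_1\|_*\le\sqrt{2r}\|\Theta\|_F$ and $\|L^*\|_*-\|\hat L\|_*\le\|\Theta_1\|_*-\|\Theta_2\|_*$. For $C_1\ge2C'$ we obtain
\[
c\|\Theta\|_F^2+C'd\|\Theta_2\|_*\le Cd\|\Theta\|_F+C'd^2.
\]
This gives first $\|\Theta\|_F\le Cd$ and then $\|\Theta\|_*\le Cd$.

\vspace{0.5em}
\noindent\textbf{Step 2: the volatilities.}
Let
\[
\theta_t^2=N^{-1}\sum_i\Theta_{it}^2,\qquad \rho_t=q_t\theta_t,\qquad \zeta_t=\Big|N^{-1}\sum_i\chi(\ve_{it})-\tfrac12\Big|.
\]
Step 1, Equation (\ref{norm}) and Lemma \ref{hoeff} give $\sum_t(\theta_t^2+\zeta_t^2)\le Cd^2/N$. Note that $d^2/N\le4T/m$.

By Assumption \ref{a1} and Lemma \ref{hoeff}, at every date at least $3N/4$ of the $|\ve_{it}|$ lie in a fixed interval $[c,C]$. The increasing function $u\mapsto N^{-1}\sum_i\chi(u\ve_{it})$ therefore has derivative at least $c$ on $[1/2,3/2]$. Replacing $\ve_{it}$ by $\ve_{it}+\Phi_{it}$ changes it there by at most $2\rho_t$. Call $t$ \emph{regular} if $\rho_t+\zeta_t$ is below a sufficiently small constant. At regular dates $v_t>0$, and
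\[
\delta_t:=(q_tv_t)^{-1}-1\quad\text{satisfies}\quad|\delta_t|\le C(\rho_t+\zeta_t)\le1/2.
\]

At every date, $N^{-1}\sum_i\chi\{(\ve_{it}+\Phi_{it})/v\}\le1/4+C(1+\rho_t^2)/v^2$. Hence $q_tv_t\le C(1+\rho_t)$. For $t\in\hat\cD$ this gives $q_t\le CK(1+\rho_t)$, that is, $\rho_t/(1+\rho_t)\le CK\theta_t$. So $\hat\cD$ contains at most $Cd^2/N$ irregular dates. On its regular dates, $q_t\le2K$ and
\begin{equation}\label{rates}
\|\Phi\|_*\le Cd,\qquad |\delta|\le C_2d/\sqrt N.
\end{equation}
These constants depend on $K$, but the dictionary has not been used.

On $\cT(K_0)$ we have $q_t\le K_0+C$ by (\ref{q}), so at most $Cd^2/N$ of these dates are irregular. The regular ones satisfy $v_t\ge2/(3q_t)$, and belong to $\hat\cD$ once $K\ge2(K_0+C)$. In particular $|\hat\cD|\ge T/2$.

\vspace{0.5em}
\noindent\textbf{Step 3: the empirical moments.}
Let $\phi$ be smooth with compact support. At regular dates $\hat\ve_{it}=(\ve_{it}+\Phi_{it})(1+\delta_t)$. Since $\phi'(x)$ and $x\phi'(x)$ are bounded, $|\phi(\hat\ve_{it})-\phi(\ve_{it})|\le C(|\Phi_{it}|+|\delta_t|)$. Each irregular date contributes at most $CN$ to the sum of squares, so
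\[
\sum_i\sum_{t\in\hat\cD}\{\phi(\hat\ve_{it})-\phi(\ve_{it})\}^2\le Cd^2.
\]
Applying the spectral bound of Lemma \ref{hoeff} to the indicator vector of $\hat\cD$, we deduce
\begin{equation}\label{mom}
\sum_i\Big\{|\hat\cD|^{-1}\sum_{t\in\hat\cD}\phi(\hat\ve_{it})-\E\phi(\ve_{i1})\Big\}^2\le Cd^2/T\le CN/m.
\end{equation}
Use this for the finitely many functions $g_l$, $g_lg_k$, $g_l'$ and $xg_l'(x)$. Put $\iota=(\ln m)^{-1/4}$. Outside $O(N/(m\iota^2))=o(\eta N)$ series, all these moments are accurate to within $\iota$. The formulas (\ref{abc}) are uniformly continuous where $a_i\ge c$. So $\hat a_i-a_i$, $\hat c_i-c_i$ and $\hat b_i-\tilde b_i$ are $o(1)$ on the remaining series. Also $h_i:=\hat c_i^\top\{\E g(\ve_{i1})-\bar g_i\}$ satisfies $|h|\le C_3d/\sqrt T$, by (\ref{mom}).

\vspace{0.5em}
\noindent\textbf{Step 4: the expansion.}
On the regular dates of $\hat\cD$, use the singular value decomposition to write $\Phi_{it}=P_i^\top Q_t$ with
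\[
N^{-1}\sum_i|P_i|^2=T^{-1}\sum_t|Q_t|^2=\|\Phi\|_*/\sqrt{NT}\le Cm^{-1/2}.
\]
Let $\cR_0$ consist of the series retained in Step 3 that have $|P_i|\le\iota$. Let $\cD_0$ consist of the regular dates of $\hat\cD$ with $|Q_t|\le\iota$ and $|\delta_t|\le\iota$. The omitted fractions are $O(m^{-1/2}\iota^{-2})=o(\eta)$.

On $\cR_0\times\cD_0$, every matrix $A$ satisfies
\begin{equation}\label{schur}
\|A\circ\Phi\|\le\iota^2\|A\|.
\end{equation}
Indeed, $x^\top(A\circ\Phi)y=\sum_k(x\circ P_{\cdot k})^\top A(y\circ Q_{\cdot k})$, and the Cauchy--Schwarz inequality applies. This bound needs no independence between $A$ and $\Phi$.

Since $g_l$ has compact support, Taylor's formula gives, uniformly in $\ve_{it}$,
\[
g_l(\hat\ve_{it})=g_l(\ve_{it})+g_l'(\ve_{it})\Phi_{it}+\ve_{it}g_l'(\ve_{it})\delta_t+O(\Phi_{it}^2+\delta_t^2).
\]
By (\ref{rates}), the remainder has Frobenius norm $O(\iota d)$. By Lemma \ref{hoeff} and (\ref{schur}), replacing $g_l'(\ve_{it})$ by its mean costs $O(\iota^2d)$ in spectral norm. Replacing $\ve_{it}g_l'(\ve_{it})$ by its mean costs $O(\iota d)$. Multiply by $\hat c_{il}$ and sum over $l$. By Step 3, $\hat c_i^\top\alpha_i=\hat a_i+o(1)$ and $\hat c_i^\top\gamma_i=\hat b_i+o(1)$. Using Lemma \ref{hoeff} and (\ref{rates}) again,
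\[
\big(\hat c_i^\top\{g(\hat\ve_{it})-\bar g_i\}\big)=\Psi+h\one^\top+\diag(\hat a_i)\Phi+\hat b\delta^\top+o(d).
\]
The other term of $Z_{it}$ is $\hat a_i(M_{it}-\Phi_{it})(1+\delta_t)$. The two terms containing $\Phi$ cancel up to $O(\iota d)$, which proves (\ref{expansion}). \qed

\vspace{1em}
The next lemma shows that trimming can replace knowledge of $\cR_0$ and $\cD_0$. By the min--max principle, $\sigma_j(\cR,\cD)$ cannot increase when series or dates are deleted.

\begin{lemma}\label{trim}
With high probability, trimming deletes at most $2\eta N$ series and $2\eta T$ dates. Moreover, condition on data for which the conclusion of Lemma \ref{lin} holds and $\sigma_j(\cR_0,\cD_0)\le z'd$, with a constant $z'<z$. Then $\Pr(\hat\sigma_j>zd)\to0$.
\end{lemma}
\noindent Proof. The numbers of deletions are binomial, with diverging means asymptotic to $\eta N$ and $\eta T$. This gives the first claim.

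Call the series outside $\cR_0$ and the dates outside $\cD_0$ bad. Consider a stage at which $\sigma_j>zd$. Let $G_1,G_2$ be the matrices of the forms (\ref{norms}). Their eigenvalues lie in $[1,C]$, because every $\hat b_i$ is bounded by a constant. With $X^\top G_1X=Y^\top G_2Y=\Id_j$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_j)$, write the current matrix as
\[
Z=G_1X\Sigma Y^\top G_2+Z_1.
\]
Here $X^\top Z_1=0$, $Z_1Y=0$, and $Z_1$ has weighted norm at most $\sigma_j$. Split $X=X_0+X_1$ and $Y=Y_0+Y_1$ into good and bad rows. Then
\[
X_0^\top ZY_0=(X_0^\top G_1X)\Sigma(Y^\top G_2Y_0)+X_1^\top Z_1Y_1.
\]
Suppose $\|G_1^{1/2}X_1\|$ and $\|G_2^{1/2}Y_1\|$ are both at most $\vartheta$. The smallest singular value of this matrix is then at least $\{(1-\vartheta)^2-\vartheta^2\}\sigma_j$, so
\[
\sigma_j(\cR_0,\cD_0)\ge zd(1-2\vartheta)/(1+\vartheta)^2.
\]
For a small constant $\vartheta$ this contradicts the hypothesis. Hence at least one of the two sampling distributions gives mass at least $c$ to bad indices.

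Let $H$ be the number of remaining bad series divided by $N$, plus the number of remaining bad dates divided by $T$. While $\sigma_j>zd$, each deletion lowers $H$ by at least $c/(N+T)$ in conditional expectation. If $\hat\sigma_j>zd$, then $\sigma_j>zd$ at every stage. Since $H$ is nonnegative and starts at $o(\eta)$, we get $c\eta\Pr(\hat\sigma_j>zd)=o(\eta)$. \qed

\vspace{1em}
For each $j$, intersect the final trimmed sets with $\cR_0$ and $\cD_0\cap\cT(K_0)$. With high probability the resulting pair is admissible. Thus, for $j\le r$,
\begin{equation}\label{under}
\hat\sigma_j\ge\sigma_r(\cR,\cD)\quad\text{for some admissible pair with }\cR\subset\cR_0,\ \cD\subset\cD_0.
\end{equation}

\subsection*{Proof of Theorem \ref{th1}}

Increase $K_0$ so that $\beta(K_0)\le1/4$. Take $\varrho=R_1=R_2=1$ and a single function $g_1$, with $g_1(x)=x$ on $[-K_0,K_0]$ and $|g_1'|\le1$. Then $\alpha_i\ge1/2$, so $a_i\ge c$ and Lemma \ref{lin} applies.

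The first term of (\ref{expansion}) has rank at most $r$. By Lemma \ref{hoeff}, the others have total norm at most $z'd$ for a constant $z'$. Hence $\sigma_{r+1}(\cR_0,\cD_0)\le z'd$. With $z=2z'$, Lemma \ref{trim} rules out overestimation.

For the pairs in (\ref{under}), we have $\sigma_r(\cR,\cD)\ge c\mathfrak s-z'd$. This exceeds $zd$ when $C_*>3z'/c$. \qed

\subsection*{Proof of Theorem \ref{th2}}

We need a lower bound for outlying singular values that allows arbitrarily strong factors and holds uniformly over deletions. For a fixed matrix with comparable signal strengths, the location of the outliers is known from \cite{BGN}.

\begin{lemma}\label{outlier}
Let $N\asymp T$, $r\ge1$, $|\cT(K_0)|\ge3T/4$ and $\omega\ge1+\epsilon$. Let $W$ be an $N\times T$ matrix as in (F3), and take $s^2=(1+\epsilon/2)\sqrt{NT}$ in the definition of $\ell$. For every $u>0$, with high probability all admissible pairs satisfy
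\[
s_r^*(S+W;\cR,\cD)\ge\ell(|\cR|,|\cD|)-ud.
\]
\end{lemma}
\noindent Proof. First fix a deterministic sequence of admissible pairs. Restrict all matrices and vectors to it, and write $\ell=\ell(|\cR|,|\cD|)$. Let $U\Sigma V^\top$ be the singular value decomposition of $S$ after projecting out $b$ on the left and $\one$ on the right. Then $\Sigma\succeq(1+c)s\Id_r$. Define
\[
\Omega=\binom{\sqrt{A_2}\,U}{\sqrt{A_1}\,V},\qquad \Gamma=\binom{\Gamma_1}{\Gamma_2}=\mathcal G\Omega.
\]
By (F3),
\[
\Gamma^\top(\ell\Id-\mathcal W)\Gamma=\ell\,\Omega^\top\mathcal G\Omega=2\ell A_1A_2\Id_r+o_p(d).
\]
Also by (F3), the relations
\[
U^\top\Gamma_1=A_1\sqrt{A_2}\,\Id_r,\qquad V^\top\Gamma_2=A_2\sqrt{A_1}\,\Id_r,\qquad \Gamma_1\perp b,\qquad \Gamma_2\perp\one
\]
hold up to $o_p(1)$, with $b$ and $\one$ normalized when nonzero. Since $U\perp b$ and $V\perp\one$, a change of $\Gamma$ by $o_p(1)$ makes them exact. It preserves the previous display, which does not involve $S$. After this change,
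\[
\Gamma_1^\top S\Gamma_2=(A_1A_2)^{3/2}\Sigma=\ell A_1A_2\Sigma/s.
\]
On the columns of $\Gamma$, the quadratic form $2x^\top(S+W)y-\ell(|x|^2+|y|^2)$ therefore has matrix
\[
2\ell A_1A_2(\Sigma/s-\Id_r)+o_p(d),
\]
which is positive definite with high probability. The min--max principle gives $\Pr\{s_r^*(S+W;\cR,\cD)>\ell\}\to1$. Because the sequence of pairs was arbitrary, this probability eventually exceeds $1/2$ for every admissible pair.

Now $s_r^*=\sum_{j\le r}s_j^*-\sum_{j<r}s_j^*$, and both sums are convex $\sqrt r$-Lipschitz functions of $W$. By (F2), $s_r^*$ is within $ud/2$ of a deterministic number with probability at least $1-8e^{-cu^2d^2}$. By the previous paragraph, that number is at least $\ell-ud/2$. There are at most $\exp\{C\eta\ln(1/\eta)d^2\}=e^{o(d^2)}$ admissible pairs, so a union bound finishes the proof. \qed

\vspace{0.5em}
\noindent\textbf{Step 1: the dictionary.}
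Let $\pi_i=-p_i'/p_i$. Integration by parts gives $\E\phi'=\E\phi\pi_i$ for smooth compactly supported $\phi$, and $\E\pi_i=0$. Hence
\[
a_i^2=\max_x\{2x^\top\alpha_i-x^\top(V_i+\varrho\Id)x\}
=I_i-\min_x\big[\E\{x^\top(g-\E g)-\pi_i\}^2+\varrho|x|^2\big].
\]
Take the first $D$ terms of a sequence of smooth compactly supported functions whose span is uniformly dense in the continuous functions vanishing at infinity, and put $\varrho=1/D$. For each density, $a_i^2$ then increases to $I_i$. Both are continuous on the compact set of densities in Assumption \ref{a4}, where $I_i$ is bounded above and away from zero. By Dini's theorem, for any $\varpi>0$ one dictionary achieves $a_i\ge(1-\varpi)\sqrt{I_i}$ on the whole set.

Since $a_i=\E\psi_i\pi_i$ and $\E\psi_i^2\le1$,
\[
1-\varpi\le(\E\psi_i^2)^{1/2}\le1,\qquad \E(\psi_i-\pi_i/\sqrt{I_i})^2\le2\varpi.
\]
Another integration by parts gives $\tilde b_i=\E\{\ve_{it}\psi_i'(\ve_{it})\}=\E\{\ve_{it}\pi_i(\ve_{it})\psi_i(\ve_{it})\}$. By the Cauchy--Schwarz inequality,
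\begin{equation}\label{bb}
|\tilde b_i-b_i|\le\sqrt{2C_0\varpi},\qquad |b_i|\le\sqrt{C_0}.
\end{equation}
Let $W$ be $\Psi$ with its rows rescaled to variance one. It satisfies (F3).

\vspace{0.5em}
\noindent\textbf{Step 2: the tuning parameters.}
We have
\[
\ell(N,T)^2-d^2=\sqrt{NT}\,\frac{(\epsilon/2)^2}{1+\epsilon/2}.
\]
So we can fix $u\in(0,1/20]$ with $\ell(N,T)\ge(1+20u)d$. Make the following choices in order.
\begin{enumerate}
\item Put $z=1+4u$, and increase $K_0$ so that $\beta(K_0)\le u/2$. Admissible pairs then eventually satisfy $\ell(|\cR|,|\cD|)\ge(1-u)\ell(N,T)$.
\item Choose $C_1$ and $K$ as in Lemma \ref{lin}, and put $R_1=(2C_2/u)^2$.
\item Choose the dictionary so that $C(1+R_1)\varpi\le u$, for a sufficiently large $C$ depending only on $C_0$.
\item Put $R_2=(2C_3/u)^2$.
\end{enumerate}
This is not circular, because $C_2$ does not depend on the dictionary. In the norms (\ref{norms}), the two rank-one terms of (\ref{expansion}) have total size at most
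\[
\sqrt{N/R_1}\,|\delta|+\sqrt{T/R_2}\,|h|\le ud.
\]

\noindent\textbf{Step 3: no overestimation.}
By (F3), $\|\Psi\|\le\|W\|\le\{1+o_p(1)\}d$. So (\ref{expansion}) gives $\sigma_{r+1}(\cR_0,\cD_0)\le(1+3u)d$ with high probability. Lemma \ref{trim} then yields $\Pr(\hat r_{SCSV}\le r)\to1$.

\vspace{0.5em}
\noindent\textbf{Step 4: no underestimation.}
Let $r\ge1$, and take a pair as in (\ref{under}). Put $D_1=\diag(\hat a_i/\sqrt{I_i})$ and $D_2=\diag(1+\delta_t)$. Then $\|D_1-\Id\|\le\varpi+o(1)$ and $\|D_2-\Id\|=o(1)$, so $\|\Psi-D_1WD_2\|\le3\varpi d$. It follows that $Z$ differs from $D_1(S+W)D_2$ by at most $3ud$ in weighted norm.

Let $x\perp b$ and $y\perp\one$ be supported on this pair. By (\ref{bb}),
\[
|\hat b^\top D_1^{-1}x|=|(D_1^{-1}\hat b-b)^\top x|\le C\sqrt{\varpi N}\,|x|.
\]
Similarly $|\one^\top D_2^{-1}y|=o(\sqrt T)|y|$. By the choice of $\varpi$, the product of the weighted norms of $D_1^{-1}x$ and $D_2^{-1}y$ is at most $|x||y|/(1-u)$. The min--max principle and Lemma \ref{outlier} now give, with high probability,
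\begin{align*}
\sigma_r(\cR,\cD)&\ge(1-u)\,s_r^*(S+W;\cR,\cD)-3ud\\
&\ge\big[(1-u)\{(1-u)(1+20u)-u\}-3u\big]d\ \ge\ (1+12u)d\ >\ zd.
\end{align*}
Together with (\ref{under}) and Step 3, this proves the theorem. \qed

\subsection*{Proof of Theorem \ref{th3}}

We use the second moment method, as in \cite{PWBM}. Choose $w'\in(\max\{w,0\},1)$ and put $a^2=w'/\sqrt{NT}$. For independent uniform sign vectors $u\in\{\pm1\}^N$ and $v\in\{\pm1\}^T$, add $aI_i^{-1/2}u_iv_t$ to $M_{it}$. This replaces $S$ by $S+auv^\top$. Let $P_0$ be the original law of the data, and let $P_1$ be the new law averaged over $u$ and $v$. Dividing by $\tau_t$ and subtracting $M$ are known bijections, so we may ignore both when comparing laws.

Write $p_i^\pm=p_i(\cdot\mp aI_i^{-1/2})$ and $\bar p_i=(p_i^++p_i^-)/2$. Let $\bar P$ be the law with independent entries of densities $\bar p_i$. Taylor's formula with integral remainder and (\ref{smooth}) give $\int(\bar p_i-p_i)^2/p_i\le Ca^4$. Hence
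\[
\E_{P_0}(d\bar P/dP_0)^2\le(1+Ca^4)^{NT}\le C.
\]
Next, $p_i^\pm=\bar p_i(1\pm\phi_i)$, where $\int\phi_i\bar p_i=0$ and
\[
k_i:=\int\phi_i^2\bar p_i=\int\frac{(p_i^+-p_i^-)^2}{2(p_i^++p_i^-)}\le\int\Big(\sqrt{p_i^+}-\sqrt{p_i^-}\Big)^2\le\frac{4a^2}{I_i}\int\{(\sqrt{p_i})'\}^2=a^2.
\]
The entrywise product of two independent uniform sign vectors is again uniform. Therefore
\[
\E_{\bar P}\Big(\frac{dP_1}{d\bar P}\Big)^2=\E\prod_{i,t}(1+k_iu_iv_t)\le\E\exp\Big\{\frac{Na^4}2\Big(\sum_tv_t\Big)^2\Big\}\le(1-w'^2)^{-1/2}.
\]
Two applications of the Cauchy--Schwarz inequality give $P_1(A)\le CP_0(A)^{1/4}$ for every event $A$. Thus $P_1(\hat r\ne r)\to0$. By Markov's inequality, $\Pr(\hat r\ne r\mid u,v)=o(1)$ for all but a vanishing fraction of the pairs $(u,v)$.

It remains to check the new models. Their entries differ from those of $M$ by $o(1)$, so Assumption \ref{a3} persists with larger $C_0$ and $\beta$. Increase $K_0$ so that $w'\{1-\beta(K_0)\}>w$, and use $K_0+1$ for the new models. Every admissible pair for a new model then contains an admissible pair $(\cR,\cD)$ for the original one, and there are $e^{o(N)}$ of the latter.

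By Hoeffding's inequality and a union bound, with high probability and uniformly over these pairs, the projection of $u_\cR$ on the span of $b_\cR$ and the columns of $S_{\cR\cD}$ has length $o(\sqrt N)$. The same holds for $v_\cD$ with $\one$ and the rows of $S_{\cR\cD}$. After projecting out $b$ and $\one$, the matrix $S+auv^\top$ therefore has the form $U\Sigma V^\top$, with $U^\top U$ and $V^\top V$ equal to $\Id_{r+1}+o(1)$. The diagonal matrix $\Sigma$ contains the original $r$ singular values and $a\sqrt{|\cR||\cD|}$. So the new rank is $r+1$, and the new strength is at least $\{1-o(1)\}w'\{1-\beta(K_0)\}$. Choosing signs with this property and with $\Pr(\hat r\ne r\mid u,v)=o(1)$ completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor}}

Condition on $(\xi_t)$. The bounds on the loadings and the ergodic theorem give Assumption \ref{a3} almost surely. Fix $u>0$. For $K'$ large, the centred sum of $\xi_t\xi_t^\top$ over the dates with $|\xi_t|\le K'$ is eventually at least $(1-u)T\Id_r$. These dates lie in $\cT(K_0)$ for a suitable $K_0$.

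Deleting $3\eta T$ of them changes this sum by $o(T)$, and adding other dates cannot decrease it. Deleting $3\eta N$ series changes $\sum_iI_i\lambda_i\lambda_i^\top$ by $o(N)$, while its smallest eigenvalue is of order $N$. Since $b=0$, condition (\ref{simple}) gives $\omega\ge\{1-u-o(1)\}(1+\epsilon)$. Take $u$ small and apply Theorem \ref{th2} with margin $\epsilon/2$. \qed

\end{document}
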